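# The Price of Reusing Action Sets in Sleeping Bandits with Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sleeping bandits with $K$ arms, $T$ rounds, adversarial losses and stochastic action sets. Saha, Gaillard and Valko (2020) run EXP3 with importance weights computed from the sets seen so far. They prove regret $\tilde O(K^2\sqrt T)$ for independent availabilities and $\tilde O(K\sqrt{2^KT})$ in general, and ask how far the dependence on $K$ can be reduced. We show that retuning gives $\tilde O(\sqrt{KT})$ and $\tilde O(K\sqrt T)$, respectively. Our main results are lower bounds for the general algorithm that hold for every tuning. If the losses may depend on past action sets, then $K\sqrt T$ is tight up to logarithms. With oblivious losses and at most three available arms, the regret is $\tilde\Omega(K^{1/3}T^{2/3})$ for all $K\le T\le K^{5/2}$, which reaches $\tilde\Omega(K^{3/4}\sqrt T)$. So no tuning attains the minimax rate $\tilde\Theta(\sqrt{KT})$. The proof constructs a fixed loss sequence that makes the algorithm overfit its own sample.

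## 1. Introduction

In the multi-armed bandit problem, a learner repeatedly picks one of $K$ arms and observes only that arm's loss (Auer et al., 2002). In *sleeping bandits*, only some of the arms are on offer in each round (Kleinberg et al., 2010). We study the version in which the losses are adversarial and the available sets are drawn i.i.d. from an unknown distribution (Kanade et al., 2009).

The difficulty is that EXP3 divides each observed loss by the probability of observing it, and this probability is now unknown. Neu & Valko (2014) obtained regret $\tilde O((KT)^{2/3})$. Saha et al. (2020) reached $\sqrt T$ by plugging in an estimated distribution. Their *Sleeping-EXP3* uses the product of the empirical marginals, and their *Sleeping-EXP3G* uses the empirical distribution itself. They suspected that the factors $K^2$ and $2^K$ in their bounds came from the analysis, and left this open.

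Later progress came from other algorithms. Liu et al. (2023) reuse past sets with a different regularizer and obtain $\tilde O(K^2\sqrt T)$; they also obtain $\tilde O(K\sqrt T)$ with an inefficient algorithm. Schneider & Zimmert (2023) obtain the near-optimal $\tilde O(\sqrt{KT})$ against oblivious losses. They split the sample across epochs, because the correlation between the current policy and the past sets obstructs the analysis of the plug-in rule. Balseiro et al. (2019) proposed a related plug-in rule for cross-learning contextual bandits and left its analysis open. None of these works shows that the correlation actually causes regret. We prove that it does.

**Contributions**

- For independent availabilities, the $K^2\sqrt{T\ln T}$ bound is tight for the published tuning, and retuning gives $\tilde O(\sqrt{KT})$ (Sec. 3).
- For general availabilities, retuned Sleeping-EXP3G has regret $\tilde O(K\sqrt T)$ (Thm. 5). No tuning does better when the losses may depend on past sets (Thm. 6).
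- In the oblivious model of Saha et al., every tuning of Sleeping-EXP3G has regret $\tilde\Omega(K^{1/3}T^{2/3})$ for $K\le T\le K^{5/2}$ (Thm. 7). At $T=K^{5/2}$ this exceeds the minimax regret by a factor $\tilde\Omega(K^{1/4})$.

## 2. Problem Statement

**Notation.** We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $\mathbf 1(\cdot)$ for an indicator. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(KT)$.

### 2.1 Setup

In round $t$, a set $S_t\subseteq[K]$ is drawn from $P$, independently of the past. The learner sees $S_t$, plays $i_t\in S_t$ and observes $\ell_t(i_t)\in[0,1]$. If $S_t$ is empty, nothing is played and no loss is incurred.

Availabilities are **independent** if $P$ is a product distribution, with marginals $a_i$, and **general** if $P$ is unrestricted. Losses are **oblivious** if they are fixed in advance, and **reactive** if $\ell_t$ may depend on $S_1,\dots,S_{t-1}$.

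**The algorithms.** Both keep *scores* $X_t(i)=\sum_{\tau<t}\hat\ell_\tau(i)$ and draw $i_t\sim q_t^{S_t}$, where

$$q_t^S(i)=\frac{\mathbf 1(i\in S)\,e^{-\eta X_t(i)}}{\sum_{j\in S}e^{-\eta X_t(j)}},\qquad \hat\ell_t(i)=\frac{\ell_t(i)\mathbf 1(i_t=i)}{\bar q_t(i)+\lambda_t},\qquad \bar q_t(i)=\sum_S\hat P_t(S)\,q_t^S(i).$$

In Sleeping-EXP3G, $\hat P_t$ is the empirical distribution of $S_1,\dots,S_t$. In Sleeping-EXP3, it is the product distribution with the empirical marginals $\hat a_{ti}$; we treat the version that computes $\bar q_t$ exactly. The quantity being estimated is $q_t^*(i)=\sum_SP(S)q_t^S(i)$.

A *tuning* is any $\eta>0$ together with any deterministic $\lambda_1,\dots,\lambda_T\in[0,1]$. It may depend on $K$ and $T$. The term $\lambda_t$ is the implicit exploration of Kocák et al. (2014).

### 2.2 Objective

A policy $\pi$ selects an arm $\pi(S)\in S$ from each nonempty set. The regret is

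$$R_T=\max_\pi\ \mathbf E\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(\pi(S_t))\big).$$

**Remark 1.** For every algorithm there are oblivious losses, with all arms always available, such that $R_T\ge\frac1{20}\min\{\sqrt{KT},T\}$ (Auer et al., 2002, Thm. 5.1). We ask whether some tuning of the two algorithms matches this.

## 3. Independent Availabilities

Given $A>0$, put $\alpha_t=\sqrt{A/t}$. We will establish the relative error bound

$$|\bar q_t(i)-q_t^*(i)|\le\alpha_t\big(q_t^*(i)+1/K\big)\quad\text{for all }i\in[K]\text{ and }4A\le t\le T,\tag{1}$$

and use the tuning

$$\eta=\sqrt{\tfrac{\ln K}{KT}},\qquad \lambda_t=1\ \text{ for }t<4A,\qquad\lambda_t=\alpha_t/K\ \text{ for }t\ge4A.\tag{2}$$

**Lemma 1 (Concentration of $\bar q_t$).** *For Sleeping-EXP3 with independent availabilities, (1) holds with probability at least $1-1/T$ for $A=16K(\ln K+2)^2\ln(2KT^2)$.*

**Theorem 2 (Sleeping-EXP3: Regret Analysis).** *With independent availabilities, this $A$ and the tuning (2), Sleeping-EXP3 satisfies, for oblivious or reactive losses,*

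$$R_T\le12\sqrt{AT}+5\sqrt{KT\ln K}+1=\tilde O(\sqrt{KT}).$$

The next lemma gives the cost of a small $\eta$ or a large $\lambda_t$.

**Lemma 3 (Cost of a tuning).** *For either algorithm and any tuning, each of the following holds on some instance with oblivious losses and a constant available set.*

1. $R_T\ge\frac16\min\{T,1/\eta\}$.
2. *If $\lambda_t\ge\lambda$ in $n\ge2$ of the rounds, then $R_T\ge\frac n{128}\min\{1,K\lambda\}$.*

The tuning in Theorem 2 of Saha et al. has $\lambda_t\ge\min\{1,4K\sqrt{(\ln T)/T}\}$. Its worst-case regret is therefore $\Theta(\min\{T,K^2\sqrt{T\ln T}\})$, so retuning is necessary.

## 4. General Availabilities

### 4.1 Regret Analysis

**Lemma 4 (Concentration of $\bar q_t$).** *For Sleeping-EXP3G and any $P$, (1) holds with probability at least $1-1/T$ for $A=K\ln(K2^KT^2)$.*

**Theorem 5 (Sleeping-EXP3G: Regret Analysis).** *With this $A$ and the tuning (2), Sleeping-EXP3G satisfies $R_T=O(K\sqrt T+\sqrt{KT\ln T})$ for oblivious or reactive losses.*

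### 4.2 Lower Bounds

Below, $C$ and $T_0$ are absolute constants.

**Theorem 6 (Reactive losses).** *Let $T\ge T_0$. For every tuning of Sleeping-EXP3G there are a distribution $P$ and reactive losses such that*

$$R_T\ge\frac{\min\{T,K\sqrt T\}}{(\ln T)^C}.$$

**Theorem 7 (Oblivious losses).** *Let $T\ge T_0$ and $K\le T\le K^{5/2}$. For every tuning of Sleeping-EXP3G there are a distribution $P$ and a fixed loss sequence such that*

$$R_T\ge\frac{K^{1/3}T^{2/3}}{(\ln T)^C}.$$

*In this instance, either the available set is constant or it always has at most three arms.*

Consider guarantees $\tilde O(K^c\sqrt T)$ for Sleeping-EXP3G that are valid for all $K$ and $T$. For reactive losses the best exponent is exactly $c=1$. For oblivious losses, taking $T=\lfloor K^{5/2}\rfloor$ shows that $c\ge3/4$.

**Proof (sketch).** Suppose that $\lambda_t\approx\Lambda/T$. By Lemma 3 this already costs about $K\Lambda$, so we may assume that $\Lambda$ is small.

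One arm, the *root*, belongs to $m$ rare sets, each expected to occur about $s$ times. Suppose that the algorithm plays the root on exactly those rare sets that occurred less often than expected. Then $\bar q_t$ is too small at the root by about $m\sqrt s/T$. If this exceeds $\lambda_t$, the root's total loss is overestimated by about $T/\sqrt s$. On a frequent set, the algorithm then prefers a *decoy* that is worse by this amount.

A reactive adversary arranges this by reading the counts. Taking $m\approx K$ and $s\approx T/K^2$ gives Thm. 6. Selecting on the signs of sampling errors is the familiar mechanism behind Freedman's paradox (Freedman, 1983) and the boosting attack of Blum & Hardt (2015).

An oblivious adversary must make the algorithm read the counts itself. An arm that is played on just one rare set can *record* that set's count in its score. But this has the wrong sign. A frequent set raises the recorder's score, so its competitor gets played on the *over*-represented sets, and the competitor's loss is *under*estimated.

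We use this underestimation to reverse the sign. Each rare set of the root gets a recorder, called its *switch*, and a *hub* that competes with the root. The hub also competes with $m$ further recorders, its *leaves*, on sets that all contain the switch.

- If the root's set was under-represented, the switch has a low score and keeps the hub off the leaves' sets. The hub's loss is then estimated accurately.
- If it was over-represented, the hub is played on the over-represented sets of its leaves. Its score grows too slowly, and it takes the root's set away from the root.

The root is thus left with the under-represented sets. The construction uses $s\approx\Lambda$, $m\approx\sqrt\Lambda$ and about $m^2$ arms. Balancing $T/\sqrt\Lambda$ against $K\Lambda$ gives Thm. 7. Complete proofs are in Appendix B. ∎

## 5. Conclusion and Future Work

The distinction between independent and general availabilities does not affect the minimax rate, up to logarithms, but it matters for the plug-in algorithms. Retuned, Sleeping-EXP3 is near-optimal. Sleeping-EXP3G loses a power of $K$ under every tuning, so reaching $\tilde O(\sqrt{KT})$ requires changing the algorithm, as Schneider & Zimmert did.

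We have not determined the best exponent $c\in[3/4,1]$ for oblivious losses. By Thm. 6, a proof of $c<1$ must use more than the fact that $\ell_t$ is chosen before $S_t$. Our lower bounds are also asymptotic: the proofs give $C=182$, which we did not optimize, so they do not conflict with the good experimental results of Saha et al.

# Supplementary

## A. Appendix for Sec. 3

### A.1 Proof of Lemma 1

We begin with two facts that will also give Lemma 4.

*Reduction to cylinders.* For $i\notin B$, let $C_{i,B}=\{S:i\in S,\ S\cap B=\emptyset\}$. We use the classical representation of softmax choice by a random ordering (Yellott, 1977). Give each arm $j$ an independent exponential clock of rate $e^{-\eta X_t(j)}$, and let $B$ be the set of arms that ring before $i$. Then $q_t^S(i)=\Pr_B(S\in C_{i,B})$ for every $S$. By averaging over $B$, (1) follows once we show that

$$|\hat P_t(C_{i,B})-P(C_{i,B})|\le\alpha_t\big(P(C_{i,B})+1/K\big)\quad\text{for all }i,B\text{ and }4A\le t\le T.\tag{3}$$

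This holds however $X_t$ depends on the sample.

*Bernstein's inequality.* Let $\hat p$ be the mean of $t$ independent Bernoulli($p$) variables, and suppose that $\vartheta=\sqrt{K\beta/t}\le1/2$. With probability at least $1-2e^{-\beta}$,

$$|\hat p-p|\le\sqrt{\frac{2p(1-p)\beta}t}+\frac{2\beta}{3t}\le\vartheta\big(p(1-p)+1/K\big).\tag{4}$$

Now take $\beta=\ln(2KT^2)$. With probability at least $1-1/T$, (4) holds for all the marginals and all $4A\le t\le T$. Fix $t,i,B$. For $u\in[0,1]$, let $f(u)$ be the probability of $C_{i,B}$ under the product law with marginals $a_j+u(\hat a_{tj}-a_j)$. Then $f=\prod_{j\in B\cup\{i\}}c_j$, where each $c_j(u)$ is a marginal or its complement.

Since $x(1-x)$ is 1-Lipschitz and $\vartheta\le1/2$, (4) gives $|c_j'|\le2\vartheta(c_j(1-c_j)+1/K)$ for all $u$. Moreover,

$$f\sum_j(1-c_j)\le f\ln\frac1f\le f\ln K+\frac1K,\qquad \sum_j\prod_{k\ne j}c_k\le Kf+\sum_j(1-c_j)\prod_{k\ne j}c_k\le Kf+1.$$

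The last sum is at most 1 because its terms are probabilities of disjoint events. Hence

$$|f'|\le2\vartheta(\ln K+2)(f+1/K)=\tfrac{\alpha_t}2(f+1/K).$$

So $\ln(f+1/K)$ changes by at most $\alpha_t/2\le1/4$ on $[0,1]$. Since $e^{\alpha_t/2}-1\le\alpha_t$, this gives (3). ∎

### A.2 Proof of Theorem 2

We use only that (1) holds with probability at least $1-1/T$. Let $Z_t(i)=\ell_t(i)\mathbf 1(i_t=i)/q_t^*(i)$. We read $0/0$, and any term involving $i_t$ when $S_t=\emptyset$, as zero.

Under (1), for $t\ge4A$ we have $\alpha_t\le1/2$ and

$$(1-\alpha_t)q_t^*(i)\le\bar q_t(i)+\lambda_t\le(1+\alpha_t)q_t^*(i)+2\alpha_t/K.$$

Using $1/(1+x)\ge1-x$, we obtain

$$\hat\ell_t(i)\le\min\{2,1+2\alpha_t\}\,Z_t(i),\qquad\langle q_t^*,\hat\ell_t\rangle\ge\ell_t(i_t)-2\alpha_t\Big(1+\frac1{Kq_t^*(i_t)}\Big).$$

Both inequalities also hold for $t<4A$, where $\lambda_t=1$ and $2\alpha_t>1$.

Fix $\pi$ and let $u(i)=\Pr_{S\sim P}(\pi(S)=i)$. As in Saha et al., average the standard exponential-weights inequality on $S$ over $S\sim P$:

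$$\sum_t\langle q_t^*-u,\hat\ell_t\rangle\le\frac{\ln K}\eta+\eta\sum_{t,i}q_t^*(i)\hat\ell_t(i)^2.$$

Under (1) it follows that

$$\sum_t\ell_t(i_t)\le\frac{\ln K}\eta+\sum_t\Big[(1+2\alpha_t)\langle u,Z_t\rangle+4\eta\sum_iq_t^*(i)Z_t(i)^2+2\alpha_t\Big(1+\frac1{Kq_t^*(i_t)}\Big)\Big].$$

The right side is always nonnegative, and the failure of (1) adds at most 1 to the expected left side. Given the past, the quantities $Z_t(i)$, $\sum_iq_t^*(i)Z_t(i)^2$ and $1/q_t^*(i_t)$ have means at most $\ell_t(i)$, $K$ and $K$. Therefore

$$R_T\le\frac{\ln K}\eta+4\eta KT+6\sum_t\alpha_t+1,$$

and $\sum_t\alpha_t\le2\sqrt{AT}$. ∎

### A.3 Proof of Lemma 3

When the available set is constant, $\bar q_t=q_t^*$ for both algorithms.

(1) Let $S_t=\{1,2\}$, $\ell_t(1)=0$ and $\ell_t(2)=1$. Then $\mathbf EX_t(2)\le t-1$ and $q_t^*(2)\ge\frac12e^{-\eta X_t(2)}$. By Jensen's inequality,

$$R_T\ge\tfrac12\sum_{t=0}^{T-1}e^{-\eta t}\ge\tfrac1{2e}\min\{T,1/\eta\}.$$

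(2) We may assume that $0<\lambda\le1/K$. Let $S_t=[K]$. In the $n$ given rounds, arm 1 has loss $1/2$ and the other arms have loss 1. All other losses are zero. Let $N$ count the *mistakes*, meaning plays of arms other than 1 in these rounds. Put $\nu=(K-1)\lambda n/16\le n/16$.

Consider one of the last $\lfloor n/2\rfloor$ of these rounds, and suppose that at most $\nu$ mistakes precede it. Arm 1 has then been played in at least $n/4$ of these rounds, and each such play added at least $1/4$ to its score. So its score is at least $n/16$. The other scores sum to at most $\nu/\lambda$, so one of them is at most $n/16$. A mistake therefore has probability at least $1/2$ in this round.

It follows that $\mathbf EN\ge\frac12\lfloor n/2\rfloor\Pr(N\le\nu)\ge\nu\Pr(N\le\nu)$. Also $\mathbf EN\ge\nu\Pr(N>\nu)$. Hence $R_T=\mathbf EN/2\ge\nu/4\ge K\lambda n/128$. ∎

## B. Appendix for Sec. 4

### B.1 Proofs of Lemma 4 and Theorem 5

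Apply (4), with $\beta=\ln(K2^KT^2)$, to each of the $K2^{K-1}$ cylinders and each $4A\le t\le T$. Here $\vartheta=\alpha_t$, so a union bound gives (3) with probability at least $1-1/T$. This proves Lemma 4. Theorem 5 follows by the argument of Sec. A.2. ∎

### B.2 Tools for the lower bounds

From now on $T$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$, uniformly in $K$ and in the tuning. Put

$$g=\ln T,\qquad\gamma=g^7.$$

**Rounds.** Classify the rounds $t>T/2$ according to whether $T\lambda_t$ lies in $[0,1]$, $(1,2]$, $(2,4]$, and so on. There are at most $2g$ classes. So there are $\Lambda\ge1$ and a set $W$ of at least $T/(4g)$ such rounds on which $T\lambda_t\le\Lambda$, and also $T\lambda_t\ge\Lambda/2$ if $\Lambda>1$. By Lemma 3(2), if $\Lambda>1$ then some oblivious instance has

$$R_T\ge\frac{\min\{T,K\Lambda\}}{1024\,g}.\tag{5}$$

Take twelve successive *blocks* of $n=\lfloor T/(48g)\rfloor$ rounds from $W$. To *push* an arm by $D\le n$ in a block is to give it loss $D/n$ in each round of that block. All losses that we do not specify are zero.

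**Parameters.** Each construction chooses an integer $m$, a number $s\in\mathbb Z+\frac12$, an integer $n'\le n$ and a margin $\delta$. Define

$$\rho=\frac s{n'},\quad r=\rho T,\quad b=m\rho,\quad\epsilon=\frac1{\sqrt s},\quad\zeta=\frac\epsilon{\gamma^6},$$

$$H=\frac T{\gamma^2},\quad\Delta=\frac{\epsilon H}{\gamma^5},\quad\theta=\gamma^2\Delta,\quad w=\frac\Delta{\gamma^2}.$$

Thus $r\ge gs$ and $\zeta H=\gamma w=o(\Delta)$. All pushes will be at most $7H\le n$. The choices will satisfy

$$g^4\le s\le T,\qquad m\ge g\gamma^{12},\qquad r=O(g^6s),\qquad\Lambda\le\zeta bT,\tag{6}$$

and we will have either $\delta=1/2$, or $\delta=\sqrt s/g^2$ and $n'=n$.

Our goal is to prove $R_T\ge\Delta/\gamma^3$. If $\eta w<10g$, this follows from Lemma 3(1). **So we assume that $\eta w\ge10g$.**

**Sets.** Every set in the support of $P$ has at most three arms. It is either *rare*, with probability $\rho$, or *heavy*, with probability at least $b$. In particular, at most $T$ sets and $T$ arms ever appear.

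Rare sets come in *families* of size $m$. Each family has a *window*, which consists of the first $n'$ rounds of some block. Let $M(S)$ be the number of occurrences of a rare set $S$ in its window, so that $\mathbf EM(S)=s$. Call $S$ *high* if $M(S)\ge s+\delta$ and *low* if $M(S)\le s-\delta$. Write $\xi_t(S)=t(\hat P_t(S)-\rho)$.

**Arms.** Arm $j$ *leads* arm $i$ if $X_t(j)\le X_t(i)-w$. An arm $i\in S$ *loses* $S$ if some arm of $S$ leads it, and then $q_t^S(i)\le T^{-10}$. It *wins* $S$ if it leads all other arms of $S$, and then $q_t^S(i)\ge1-2T^{-10}$. An arm is *anchored* if it wins some heavy set, and then $q_t^*(i)\ge b/2$.

**Lemma 8 (Good event).** *With probability at least $1-1/T$, all of the following hold.*

- **(E1)** *For all $t>T/2$ and all $S$, $|\hat P_t(S)-P(S)|=O(\sqrt{gP(S)/T})$. For all rare $S$, $|M(S)-s|=O(\sqrt{gs})$.*
- **(E2)** *Let $u\in\{\rho/2,b/2\}$. Over any $\tau$ successive rounds of a block in which $q_t^*(i)\ge u$,*
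$$\frac1n\sum_t\frac{\mathbf 1(i_t=i)}{q_t^*(i)}=\frac\tau n+O\Big(\sqrt{\frac g{nu}}\Big).$$
- **(E3)** *No arm is ever played on a set that it loses.*
- **(E4)** *For every family and every $t$ after its window, the sums over the family satisfy*
$$\sum_{S\text{ high}}\xi_t(S)\ge\frac{m\sqrt s}8,\qquad\sum_{S\text{ low}}\xi_t(S)\le-\frac{m\sqrt s}8,\qquad\sum_{S\text{ neither}}|\xi_t(S)|=o(m\sqrt s).$$

*Proof.* (E3) fails with probability at most $3T^{-9}$. The other claims involve polynomially many deviation bounds. We choose the implied constants so that each bound fails with probability at most $T^{-10}$.

(E1) is Bernstein's inequality. For (E2), apply the inequality of Freedman (1975) to the martingale differences

$$\Big(\frac{\mathbf 1(i_t=i)}{q_t^*(i)}-1\Big)\mathbf 1\big(q_t^*(i)\ge u\big)$$

over each fixed run of rounds. They are bounded by $1/u$, their conditional variances sum to at most $n/u$, and $nu\ge s/2\ge g$.

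For (E4), note that the counts $M(S)$ in a family are multinomial, hence negatively associated. So Hoeffding's inequality applies to the number of counts above any fixed threshold (Dubhashi & Ranjan, 1998). That number is within $O(\sqrt{gm})=O(m/\gamma^6)$ of its mean.

Since $s\to\infty$ and $\rho\le1/m\to0$, the Berry–Esseen theorem gives $\Pr(M(S)\ge s+\sqrt s)\to0.158\ldots>1/7$. Thus at least $m/7$ of the sets have $M(S)\ge s+\sqrt s$. These sets are all high, so

$$\sum_{S\text{ high}}(M(S)-s)\ge m\sqrt s/7.$$

Condition on the sets drawn in the window. The other rounds up to $t$ contribute to $\sum_{S\text{ high}}\xi_t(S)$ a centered binomial variable with variance at most $mr$. By Bernstein's inequality and (6), this contribution is $O(\sqrt{gmr})=o(m\sqrt s)$. This proves the first bound, and the second is proved in the same way.

If $\delta=1/2$, every set is high or low, because $s$ is a half-integer. Otherwise Berry–Esseen gives $\Pr(|M(S)-s|<\delta)=O(g^{-2})$. Applying the Hoeffding bound at both thresholds shows that $O(m/g^2)$ sets are neither high nor low. In this case $r=O(gs)$, so (E1) gives $|\xi_t(S)|=O(g\sqrt s)$. The third bound follows. ∎

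We work on this event from now on, so the remaining arguments about scores are deterministic.

**Lemma 9 (Motion of scores).** *Suppose that arm $i$ is pushed by $D$ in a block, and is anchored during $\tau$ successive rounds of it. Let $G$ be the growth of its score over these rounds.*

- **(a)** *Always, $G=D\tau/n+O(\epsilon D\tau/n+\zeta D)$.*
- **(b)** *If throughout these rounds $i$ loses all but at most one of its rare sets, then $G=D\tau/n+O(\zeta D)$.*
- **(c)** *Let $\tau=n$ and $q_t^*(i)\le3b$ throughout. Suppose that the rare sets containing $i$ are one family, whose window is over, and at most one more set. If throughout the block $i$ wins the family's high sets and loses its low sets, then $G\le D-4\epsilon D/\gamma$. If it wins the low sets and loses the high sets, then $G\ge D+4\epsilon D/\gamma$.*

*Proof.* Put $v_t=q_t^*(i)/(\bar q_t(i)+\lambda_t)$. Then

$$G=\frac Dn\sum_tv_t\,\frac{\mathbf 1(i_t=i)}{q_t^*(i)}.\tag{7}$$

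Since $nb\ge ms$, the error in (E2) with $u=b/2$ is $O(\zeta)$. All terms in (7) are nonnegative, so it suffices to bound $v_t$ in each round.

By (E1), the relative error of $\hat P_t$ is $O(\epsilon)$ on rare sets and $O(\zeta)$ on heavy sets. By (6), $\lambda_t/q_t^*(i)\le2\zeta$. Hence

$$\frac1{v_t}=1+\frac{e_t}{q_t^*(i)}+O(\zeta),\qquad\text{where }\ e_t=\frac1t\sum_{S\text{ rare}}\xi_t(S)\,q_t^S(i).$$

We always have $|e_t|=O(\epsilon q_t^*(i))$, which gives (a). In case (b), $|e_t|=O(\epsilon\rho)=O(\zeta b)$.

In the first case of (c), (E4) and (E1) give

$$te_t\ge m\sqrt s/8-o(m\sqrt s)-O(\sqrt{gr})\ge m\sqrt s/9.$$

So $e_t/q_t^*(i)\ge\epsilon s/(27r)=\Omega(\epsilon/g^6)$. This dominates both $\epsilon/\gamma$ and $\zeta$, and the claim follows. The second case is the same with the signs reversed. ∎

We check the hypotheses of Lemma 9 by induction on the round. Applied to the rounds so far, the lemma locates the scores, and these determine who leads whom in the next round.

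**The last two blocks.** Both constructions have a *root* $o$, a *decoy* $d$ and *hubs* $h_1,\dots,h_m$. The support of $P$ contains:

- the set $\{o,d\}$, with probability at least $1/2$;
- the singletons $\{o\}$ and $\{h_j\}$, each with probability $b$;
- a family of rare sets $U_j\supseteq\{o,h_j\}$, for $j\in[m]$.

No other set contains $o$ or $d$. The root and the hubs are always anchored by their singletons.

For a policy $\pi$, let $\mathrm{Reg}(S)=\sum_t\big(\langle q_t^S,\ell_t\rangle-\ell_t(\pi(S))\big)$. Since $S_t$ is independent of $(X_t,\ell_t)$,

$$R_T\ge\mathbf E\sum_SP(S)\,\mathrm{Reg}(S).\tag{8}$$

**Lemma 10 (Misleading the algorithm).** *Suppose that the following hold after block 10.*

- *The window of $(U_j)$ is over, and the decoy has had no loss.*
- *The root has had total loss $L\in[2\theta,4H]$, and its score is $X(o)=L+o(\Delta)$.*
- *$X(h_j)\ge X(o)+\theta$ if $U_j$ is low, and $X(h_j)\le X(o)-\theta$ if $U_j$ is high.*
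- *Any third arm of $U_j$ has score at least $X(o)+H$.*

*In block 11, push the root and the hubs by $D'=H/\gamma^4$. In block 12, push the decoy by $L+D'+2\Delta$. Then $\mathrm{Reg}(\{o,d\})\ge\Delta$ when $\pi(\{o,d\})=o$.*

*Proof.* During block 11, Lemma 9(a) shows that each difference $X(h_j)-X(o)$ changes by $O(\epsilon D')=o(\theta)$. So the root wins the low sets and loses the high sets throughout. It also loses $\{o,d\}$, so $q_t^*(o)\le3b$. Since $\epsilon D'/\gamma=\Delta$, Lemma 9(c) shows that its final score is at least $L+D'+4\Delta-o(\Delta)$.

In block 12 the decoy is anchored as long as it leads the root. By Lemma 9(b), its score stays below $L+D'+2\Delta+o(\Delta)$, so it leads throughout. On $\{o,d\}$ the algorithm thus pays at least $(1-T^{-10})(L+D'+2\Delta)$, while the root's total loss is $L+D'$. ∎

It therefore suffices to show two things on the good event: the hypotheses of Lemma 10 hold, and the other sets contribute at least $-o(\Delta)$ to the sum in (8). The complement of the good event contributes at least $-1$ to (8), so we then get $R_T\ge\Delta/3\ge\Delta/\gamma^3$.

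### B.3 Proof of Theorem 6

Let $K'=\min\{K,\lfloor\sqrt T/\gamma^4\rfloor\}$. We show that $R_T\ge K'\sqrt T/\gamma^{10}$, which is at least $\min\{T,K\sqrt T\}/\gamma^{15}$. If $K'\le\gamma^{13}$, this follows from Remark 1. If $\Lambda>\sqrt T/\gamma^7$, it follows from (5). Otherwise choose

$$m=K'-2,\qquad n'=n,\qquad s=\lfloor n/(8m^2)\rfloor+\tfrac12,\qquad\delta=\tfrac12.$$

Then $\rho=(1+o(1))/(8m^2)$ and $\gamma^6\le s\le T/K'^2$. Hence $\zeta bT\ge\sqrt T/\gamma^7\ge\Lambda$, and (6) holds. Also $\Delta/\gamma^3\ge K'\sqrt T/\gamma^{10}$.

Use only the sets listed before Lemma 10, with $U_j=\{o,h_j\}$. The set $\{o,d\}$ receives all the remaining probability, which exceeds $1/2$. Place the window in block 1. In block 2, push the root by $L=2\theta$, and push $h_j$ by $4\theta$ if $U_j$ is low. These losses are reactive.

By Lemma 9(a), each score equals its push up to $O(\epsilon\theta)$, which is $o(\Delta)$ because $\epsilon\le\gamma^{-3}$. So the hypotheses of Lemma 10 hold.

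Take $\pi(U_j)=o$. The losses of $o$ and $h_j$ differ only in block 2, so $\mathrm{Reg}(U_j)\ge-2\theta$. The sets $U_j$ have total probability at most $1/m$, and $\theta/m=o(\Delta)$. Singletons contribute nothing. ∎

### B.4 Proof of Theorem 7

**Parameters.** Let $Q=(T/K)^{2/3}$. Since $K\le T\le K^{5/2}$,

$$Q\le\min\{K,T^{2/5}\},\qquad KQ=T/\sqrt Q=K^{1/3}T^{2/3}\le T.$$

We show that $R_T\ge KQ/\gamma^{26}$. Put

$$s=\big\lceil\max\{\Lambda,g^8\}/g^4\big\rceil+\tfrac12.$$

Suppose first that $s>Q/\gamma^{25}$. If $\Lambda\ge g^8$, then $\Lambda\ge s$, and (5) gives the claim. If $\Lambda<g^8$, then $Q\le\gamma^{26}$, and Remark 1 gives the claim because $\sqrt{KT}=KQ^{3/4}$. Both of these instances have a constant available set.

Assume from now on that $s\le Q/\gamma^{25}$. Then $\Delta/\gamma^3=T/(\gamma^{10}\sqrt s)\ge KQ$. Choose

$$m=\lceil\gamma^{12}\sqrt s\rceil,\qquad(n',\delta)=\begin{cases}(n,\ \sqrt s/g^2)&\text{if }\Lambda\ge g^8,\\(\lfloor T/g^6\rfloor,\ 1/2)&\text{if }\Lambda<g^8.\end{cases}$$

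We have $\Lambda\le g^4s\le g^3r$ and $\zeta bT\ge\gamma^6r$, so (6) holds. Moreover,

$$m^2+2m+3\le\gamma^{25}s\le K,\qquad m^3\rho\le\gamma^{37}s^{5/2}/T\le\gamma^{-6}.\tag{9}$$

Finally, put

$$D=H/\gamma^2,\qquad\mu=H\delta/s,\qquad\sigma=g\epsilon H.$$

Then $\epsilon H/(3g^2)\le\mu\le\epsilon H$. So $\Delta$ and $\epsilon D$ are $o(\mu)$, while $\mu=o(\sigma)$ and $\sigma=o(H)$. Also $\epsilon D/\gamma=\theta$.

**The distribution.** Besides the root, the decoy and the hubs, we use *switches* $x_j$, *leaves* $y_{jk}$ and a *gate* $z$, where $j,k\in[m]$. By (9) there are enough arms. Any remaining arms are never available.

| Sets | Probability of each |
|---|---|
| $U_j=\{o,h_j,x_j\}$ and $V_{jk}=\{h_j,x_j,y_{jk}\}$ | $\rho$ |
| $\{o\}$, $\{h_j\}$, $\{z\}$, $\{x_j,z\}$, $\{y_{jk},z\}$ | $b$ |
| $\{o,d\}$ | the rest, which is $1-O(m^3\rho)\ge1/2$ |

The sets $U_j$ form one family, with its window in block 3. For each $j$, the sets $V_{j1},\dots,V_{jm}$ form a family, with its window in block 5. All the losses below are deterministic.

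**Block 1: placing the hubs and the root.** Push each hub by $3H$ and the root by $L=3H+D-2\theta$.

By Lemma 9(a), after $O(\zeta n)$ rounds these arms have scores above $w$, and they have accumulated an error of $O(\zeta H)$. From then on they lose all their rare sets to the switches, whose scores are zero, so Lemma 9(b) applies. Hence

$$X(h_j)=3H+o(\Delta),\qquad X(o)=L+o(\Delta).\tag{10}$$

The root has no further loss until block 11.

**Block 2: isolating the switches.** Push each switch by $\gamma w$.

While its score is below $5H/2$, the switch $x_j$ wins $U_j$, so $q_t^*(x_j)\ge\rho/2$. By (E1), $\bar q_t(x_j)=(1+o(1))q_t^*(x_j)$. Also $\lambda_t/q_t^*(x_j)\le2\Lambda/r\le2g^3$. Thus the factor $v_t$ in (7) lies in $[2/\gamma,2]$. The error in (E2) with $u=\rho/2$ is $o(1)$. So the score stays below $3\gamma w$ and ends above $w$.

The gate and the leaves still have score zero. So $x_j$ now loses every set containing it except $U_j$.

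**Block 3: recording the counts $M(U_j)$.** In each round $t$ of the window, give each switch the loss

$$\frac{2H}s(\rho+\lambda_t)\le\frac{2(r+\Lambda)}{\gamma^2s}\le1.$$

While its score is below $5H/2$, (E3) shows that $x_j$ is played exactly when $S_t=U_j$. By (E1), $\bar q_t(x_j)=\rho+O(\sqrt{gr}/T)$. Each play therefore adds $(2H/s)(1+O(\phi_t))$ to its score, where

$$\phi_t=\frac{\sqrt{gr}}{r+T\lambda_t}.$$

In both parameter regimes, $\phi_t=o(\delta/s)$:

- If $\Lambda\ge g^8$, then $r=O(gs)$ and $T\lambda_t\ge g^4s/3$. So $\phi_t=O(\epsilon/g^3)$, whereas $\delta/s=\epsilon/g^2$.
- If $\Lambda<g^8$, then $r\ge g^{10}$. So $\phi_t\le g^{-9/2}$, whereas $\delta/s\ge1/(3g^4)$.

By (E1), $M(U_j)=(1+o(1))s$, so the score does stay below $5H/2$. It ends at

$$X(x_j)=\frac{2H}sM(U_j)+o(\mu)=2H+o(\sigma).\tag{11}$$

**Blocks 4 and 5: recording the counts $M(V_{jk})$.** Repeat blocks 2 and 3 for the leaves, now with loss $(H/s)(\rho+\lambda_t)$ in the window.

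The leaf $y_{jk}$ wins $V_{jk}$ while its score is below $3H/2$. After block 4 it loses its only other set to the gate. The same calculation gives

$$X(y_{jk})=\frac HsM(V_{jk})+o(\mu)=H+o(\sigma).\tag{12}$$

**Block 6: anchoring the recorders.** Push the gate by $7H$. By Lemma 9(b), its score after $\tau$ rounds is $7H\tau/n+o(\Delta)$. After this block, every switch or leaf with score at most $7H-\sigma/2$ leads the gate and so is anchored.

**Blocks 7 and 8: aligning the records with the hubs.** In block 7, push each switch by $H$. The switch $x_j$ loses every $V_{jk}$ to the leaf $y_{jk}$, so Lemma 9(b) applies. In block 8, push each leaf by $2H$. A leaf is in only one rare set, so Lemma 9(b) applies again. By (10)–(12),

$$\begin{aligned}X(x_j)-X(h_j)&=\tfrac{2H}s\big(M(U_j)-s\big)+o(\mu),\\ X(y_{jk})-X(h_j)&=\tfrac Hs\big(M(V_{jk})-s\big)+o(\mu).\end{aligned}\tag{13}$$

**Block 9: reversing the sign.** Push all hubs, switches and leaves by $D$.

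By Lemma 9(a), the differences in (13) change by $O(\epsilon D)=o(\mu)$, so (13) holds throughout the block. Each difference is at least $\mu/2\ge w$ if the corresponding set is high, and at most $-\mu/2$ if it is low.

- If $U_j$ is low, then $x_j$ leads $h_j$. Every rare set containing $h_j$ also contains $x_j$, so the hub loses them all. By Lemma 9(b), it ends at $3H+D+o(\Delta)$.
- If $U_j$ is high, then $h_j$ leads $x_j$. So the hub wins each high $V_{jk}$ and loses each low $V_{jk}$. Also $q_t^*(h_j)\le b+(m+1)\rho\le3b$. By Lemma 9(c), it ends at or below $3H+D-4\theta+o(\Delta)$.

The root's score is $3H+D-2\theta+o(\Delta)$. So the hubs satisfy the hypothesis of Lemma 10.

**Block 10: removing the recorders.** Push each switch and each leaf by $4H-D-\sigma$. By Lemma 9(a), they remain anchored and end at $7H-\sigma+o(\sigma)\ge X(o)+H$.

All the hypotheses of Lemma 10 now hold. Blocks 11 and 12 are as in that lemma.

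**The regret on the other sets.** Singletons contribute nothing.

On each rare set, let $\pi$ choose the hub, whose total loss is at most $4H$. The rare sets then contribute at least $-4m(m+1)\rho H$ to the sum in (8).

On each pair $\{i,z\}$, let $\pi$ choose the gate, whose total loss is $7H$. Put $c=2$ if $i$ is a switch and $c=1$ if $i$ is a leaf. By (11) and (12), the gate wins this pair in block 6 at least until it has received loss $cH-\sigma$. In blocks 7–10, arm $i$ wins the pair and receives total loss

$$(3-c)H+D+(4H-D-\sigma)=(7-c)H-\sigma.$$

So on this pair the algorithm pays at least $(1-T^{-10})(7H-2\sigma)$, and $\mathrm{Reg}(\{i,z\})\ge-3\sigma$. These pairs have total probability $m(m+1)b$.

Since $m\epsilon\ge1$, all sets other than $\{o,d\}$ together contribute at least $-O(m^3\rho\,g\epsilon H)$. By (9), this is $-O(g\Delta/\gamma)=-o(\Delta)$. Lemma 10 and (8) now give

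$$R_T\ge\Delta/3\ge KQ=K^{1/3}T^{2/3}.$$

In every case, therefore, some oblivious instance has $R_T\ge K^{1/3}T^{2/3}/\gamma^{26}$. ∎
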